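# Bandits with Confounded Data and Few Queries to the Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a linear contextual bandit learner must consult the behavior policy to benefit from a confounded log. Tennenholtz et al. (2021) showed that a log recording $L$ of $d$ covariates yields $L$ linear constraints per arm, which they estimate by querying the behavior policy in every round. We determine how far this requirement can be relaxed for softmax behavior policies. Suppose there are $K$ arms, the context distribution is known, and at least three covariates are hidden. With any budget from zero to $\sqrt{KT}$ queries, the minimax regret is $\tilde\Theta(\sqrt{\min\{d,K(d-L)\}KT})$. With $\sqrt T$ queries times a factor independent of $L$, it falls to $\tilde\Theta(\sqrt{(d-L)KT})$, the rate for exactly known constraints. The exponent $1/2$ remains necessary for that rate even when the behavior policy is nearly uniform.

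## 1 Introduction

Logged decisions often omit covariates that the decision maker saw. Tennenholtz et al. (2021) study an online learner that observes all $d$ covariates and holds an unlimited log in which $h=d-L$ of them are hidden. Their key step turns the log into constraints $M_aw_a=b_a$ on the reward weights. Given $M_a$, their regret is $\tilde O(h\sqrt{KT})$. But $M_a$ depends on the behavior policy, so they estimate it by asking that policy what it would have done, once per round. They leave open what is possible without such access.

**Healthcare.** In their medical example, each query is a question to the clinician who produced the records. Asking about every new patient removes much of the reason to automate. It matters whether a few consultations would do.

We study this question for softmax behavior policies, the family used in their experiments. Our main finding is that **the value of a confounded log changes at about $\sqrt T$ queries, and at no other power of $T$**.

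| Access to the behavior policy | Minimax regret, up to logarithms |
|---|---|
| None | $\sqrt{\min\{d,Kh\}\,KT}$ |
| $T^\alpha$ queries, $\alpha\le 1/2$ | $\sqrt{\min\{d,Kh\}\,KT}$ |
| $T^\alpha$ queries, $\alpha>1/2$, $T$ large | $\sqrt{hKT}$ |
| Known exactly | $\sqrt{hKT}$ |

Our main contribution is the lower bound in the second row. It holds even though the learner knows the context distribution and the entire law of the log, so it also applies in the original setting. For example, if $h=3$ and $K\ge d$, an infinite log and $\sqrt{KT}$ queries leave the regret at $\Omega(\sqrt{dKT})$, the rate with no log at all. We then show that neither the regret nor the query exponent in this bound can be raised. The last row follows from standard methods and is included for comparison.

## 2 Problem Setting

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathbf e_j$ for the standard basis vectors. Total variation distance and relative entropy are $\mathrm{TV}$ and $\mathrm{KL}$. The letters $c,C$ denote positive absolute constants.

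**Setup.** There are $K\ge2$ arms and $T$ rounds. Contexts $x=(z,u)\in\mathbb R^L\times\mathbb R^h$, with $L,h\geq 1$, are drawn i.i.d. from $P_x$. To avoid measurability questions, $P_x$ has finite support $\mathcal X$. No bound depends on $|\mathcal X|$. The learner sees $x_t$, plays $a_t$, and receives a fresh reward in $[-1,1]$ with mean $f_{a_t}(x_t)$. The mean rewards and the behavior policy are

$$f_a(x)=\langle z,\theta_a\rangle+\langle u,\gamma_a\rangle,\qquad \pi_a(x)\propto\exp\big(\langle z,\alpha_a\rangle+\langle u,\beta_a\rangle\big).$$

All four families of weights are unknown. The log is generated by $\pi$ and omits $u$. Following Tennenholtz et al., we take it to be infinite, so the learner knows the law of $(z,a,r)$. In particular, it knows

$$p_a(z)=\mathbb E[\pi_a\mid z],\qquad g_a(z)=\mathbb E[\pi_af_a\mid z]/p_a(z).$$

The learner also knows $P_x$. This isolates the cost of not knowing $\pi$.

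**Assumption 1.** For known $S\ge1$ and $p\in(0,1/K]$, every arm and every $x\in\mathcal X$ satisfy
$$|\langle u,\gamma_a\rangle|\le1,\qquad |\langle z,\alpha_a\rangle|\le S,\qquad |\langle u,\beta_a\rangle|\le S,\qquad p_a(z)\ge p.$$

A *query* at $x\in\mathcal X$ returns an independent draw from $\pi(x)$, without a reward. The learner may make at most $Q\le T$ queries, at times and contexts of its choosing. Our algorithms query only the current context, at most once per round.

Let $\mathfrak R(Q)$ be the minimax value of $\mathbb E\sum_{t\le T}(\max_af_a(x_t)-f_{a_t}(x_t))$ over these instances. We put $\iota=\ln(10ST^2/p)$, and $\tilde\Theta$ hides powers of $\iota$.

## 3 From Softmax Confounding to Curved Side Information

Eliminating $\theta_a$ by means of the log gives

$$f_a(x)=g_a(z)+\langle u,\gamma_a\rangle-\frac{\mathbb E[\pi_a\langle u,\gamma_a\rangle\mid z]}{p_a(z)}.\tag{1}$$

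This is a conditional form of the constraint of Tennenholtz et al. When $\pi$ is known, it is affine in the $Kh$ hidden reward weights.

An unknown $\pi$ adds $Kd$ parameters, but the log accounts for most of them. A *model* is a choice of weights that satisfies Assumption 1 and $|f|\le1$. It is *consistent* if it reproduces every $p_a$ and $g_a$. Let $\mu_z$ denote the model's law of $(u,a)$ given $z$.

**Proposition 1.** The learner can form a set $\mathcal M_0$ of consistent models with $\ln|\mathcal M_0|\le2Kh\iota$ and the following property. For every consistent model $(\pi,f)$, some $(\pi^0,f^0)\in\mathcal M_0$ satisfies $\mathrm{TV}(\mu_z,\mu^0_z)\le T^{-2}$ for all $z$, and $|f-f^0|\le T^{-2}$ on $\mathcal X$.

The log is therefore useful without any queries, provided $Kh\ll d$.

**Theorem 1.** $\mathfrak R(0)\le C\sqrt{\min\{d,Kh\}\,KT\iota}$.

For large $d$, this is $\sqrt K$ times the regret of a linear model with the same number of parameters. The next section shows that the loss is real. It arises because (1) is nonlinear in $\beta$.

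## 4 Lower Bounds for Deconfounding with Few Queries

**Theorem 2.** Let $h\ge3$, $T\ge dK$, $S\ge K^2\ln(T/p)$ and $D=\min\{L,Kh\}$. For $0\le Q\le T$,

$$\mathfrak R(Q)\ge c\left(\sqrt{hKT}+\min\Big\{\sqrt{DKT},\ \frac{DT}{pQ}\Big\}\right),$$

where division by zero gives $+\infty$. The first term holds even if $\pi$ is known.

The construction uses two hidden coordinates to place about half of the arms on a circle, in an unknown order. Each visible context points to one position on the circle. The arm at that position is the best arm, by a margin of order $\Delta$.

Occasionally, the behavior policy assigns that arm to a hidden subpopulation with poor outcomes. This cancels its advantage in the log exactly. A query exposes such an assignment with probability $O(p\Delta)$. Thus two hidden coordinates conceal order $K$ bandit problems, each with order $K$ arms.

### 4.1 Case Study: Nearly Uniform Behavior Policies

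Theorem 2 uses large logits and confines queries to $\mathcal X$. Neither is needed for the exponent $1/2$.

**Theorem 3.** Let $K=b^k\ge128$ for integers $b,k\ge2$, and let $h>kb$. Put
$$n=\min\Big\{L,\Big\lfloor\frac{h-1}{kb}\Big\rfloor\Big\lfloor\frac K2\Big\rfloor\Big\},\qquad \delta=k\Big(\frac{nK^3}{T}\Big)^{1/(2k)},$$
and assume $T\ge nK^3$. There is a family of instances, with $p_a(z)=1/K$ and all logits on $\mathcal X$ in $[0,2\delta]$, on which every learner with $Q\le1/(100\delta^2)$ has worst-case regret at least $\sqrt{nKT}/384$. This holds even if any $x\in\mathbb R^d$ with $\|u\|_1\le2k$ may be queried.

Take $L$ large. For $k=2$, the logits are of order $T^{-1/4}$, and $\sqrt T/\mathrm{poly}(K,h)$ queries leave regret $\Omega(K^{3/4}\sqrt{hT})$. For $b=2$, the theorem matches Theorem 1 up to logarithms while the confounding tends to zero.

## 5 Deconfounding with $\sqrt T$ Queries

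We use queries only to locate $\pi$ roughly. The first-order effect of the remaining error is then learned from rewards, at the price of $Kh$ extra linear parameters.

**Proposition 2 (Linearization).** Let $\hat\pi$ be the policy of one consistent model and $\tilde f$ the reward function of another. Put
$$H^2=\mathbb E\sum_a\big(\sqrt{\pi_a}-\sqrt{\hat\pi_a}\big)^2,\qquad G^2=\mathbb E\sum_a\hat\pi_a(f_a-\tilde f_a)^2.$$
From these two models, the learner can compute features $\psi(x,a)\in\mathbb R^{2Kh+1}$ such that, for some $\vartheta$,
$$\mathbb E\max_a|f_a(x)-\langle\psi(x,a),\vartheta\rangle|\le(24SH^2+2HG)/p.$$

This error is small only on average over contexts, and the bandit algorithm must tolerate that.

**Proposition 3 (Robust Elimination).** Suppose $\psi(x,a)\in\mathbb R^s$ and $\epsilon$ are known, and $\mathbb E\max_a|f_a-\langle\psi(x,a),\vartheta\rangle|\le\epsilon$ for some $\vartheta$. Then some algorithm has expected regret at most $C(\sqrt{sT\ln(KT)}+s\epsilon T)$.

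**Algorithm 1** (stopped at round $T$).

1. For $Q$ rounds, run Exp4 over the greedy policies of $\mathcal M_0$ and query each context. Let $\hat\pi$ maximize the likelihood of the answers over $\mathcal M_0$.
2. For $n_0=\lceil\sqrt{KhT}\rceil$ rounds, play $\hat\pi$. Let $\tilde f$ minimize the squared error on these rounds over $\mathcal M_0$.
3. Run robust elimination on the features of Proposition 2, with $\epsilon=CKh\iota\,p^{-1}\big(S/Q+1/\sqrt{Qn_0}\big)$.

**Theorem 4.** For $1\le Q\le T/K$, the expected regret of Algorithm 1 is at most
$$C\iota\left(\sqrt{hKT}+\frac{S(Kh)^3}{p^2}\cdot\frac TQ\right).$$

Theorems 2 and 4 share the dependence $T/Q$. Since $\mathfrak R$ is nonincreasing, $p\le1/K$ and $h+D\ge\min\{d,Kh\}$, Theorems 1, 2 and 4 give our main conclusion.

**Corollary 1.** Assume the conditions of Theorem 2, and put $Q^*=\lceil S(Kh)^{5/2}p^{-2}\sqrt T\rceil$. Then
$$\mathfrak R(Q)=\begin{cases}\tilde\Theta\big(\sqrt{\min\{d,Kh\}KT}\big)&\text{if }Q\le\sqrt{KT},\\[2pt] \tilde\Theta\big(\sqrt{hKT}\big)&\text{if }\min\{Q,T/K\}\ge Q^*.\end{cases}$$

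The table in Section 1 takes $S=K^2\ln(T/p)$, with $d,K,p$ fixed.

## 6 Related Work

The closest work is Tennenholtz et al. (2021). Their guarantee for estimated constraints uses $T$ queries, and they give no regret lower bound. They allow any behavior policy and an unknown $P_x$, so our upper bounds assume more than theirs. Our lower bounds apply to their setting as it stands.

Sharma et al. (2020) extract bounds on mean rewards from the confounded logs of an optimal oracle. Cheung and Lyu (2024), Han et al. (2026) and Zhou et al. (2027) study biased offline data, where gains rest on information about the bias. Yan et al. (2025) consider the reverse of our setting, with full contexts offline and partial contexts online. We know of no earlier characterization of regret in terms of the number of queries used to deconfound a log.

Several of our tools are borrowed. Square-root dependence on dimension for finitely many arms is due to Auer (2002) and Chu et al. (2011). Our testing argument follows Auer et al. (2002). Agarwal et al. (2012) showed that general reward classes can cost an extra $\sqrt K$. Our construction produces such a class from linear rewards and a softmax policy while holding the log fixed.

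That marginals determine softmax intercepts is familiar from demand estimation (Berry, 1994), and Proposition 1 uses a stability argument of the kind found in entropic optimal transport (Eckstein and Nutz, 2022). The second-order remainder in Proposition 2 parallels the $n^{-1/4}$ condition of semiparametric estimation (Chernozhukov et al., 2018). Proposition 3 combines phased elimination (Lattimore et al., 2020), distributional optimal design (Ruan et al., 2021) and bounded-influence weights (Krasker and Welsch, 1982). Foster et al. (2020) also treat average misspecification, but their leading term for linear models, $s\sqrt T$, is too large here.

## 7 Discussion and Future Work

**The transition window.** We identify the critical power of $T$ and the minimax rate on both sides. Between $\sqrt{KT}$ and $Q^*$, our bounds do not match in general. The ratio of these endpoints is polynomial in $K,h,S,1/p$.

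**Scope.** The hard instances have binary rewards, which the subgaussian model of Tennenholtz et al. permits. With additive noise of known law, an infinite log can reveal more, and our proofs do not cover that case. Theorem 2 also leaves out $h\le2$.

**Future Work.** Our algorithms enumerate an exponentially large cover and use exact knowledge of $P_x$ and the log. Efficient and finite-sample versions remain open.

## Appendix A: Overview

Appendix B treats learning without queries. Appendix C proves the lower bounds. Appendices D–F prove Propositions 2 and 3 and Theorem 4. Appendix G lists the standard facts (F1)–(F4).

## Appendix B: Learning without Queries

### B.1 Proof of Proposition 1

Equip $\mathbb R^h$ with the seminorm $v\mapsto\max_{x\in\mathcal X}|\langle u,v\rangle|$, and let $\eta=p/(2T^2)$. By the volume bound, the ball of radius $S$ splits into at most $(5S/\eta)^h$ sets of diameter at most $\eta$. Classify the consistent models by the sets containing their $2K$ vectors $\beta_a,\gamma_a$. Let $\mathcal M_0$ contain one model from each nonempty class. Then $\ln|\mathcal M_0|\le2Kh\iota$.

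Fix $z$ and two models in one class. Call a function of $(u,a)$ *additive* if it is a function of $u$ plus a function of $a$. The softmax form gives
$$\ln(\mu_z/\mu_z^0)=\langle u,\beta_a-\beta_a^0\rangle+\text{an additive function}.\tag{2}$$
The two laws have the same $u$-marginal and, by consistency, the same $a$-marginal. So additive functions have equal means under them. By (F1),
$$4\,\mathrm{TV}^2\le \mathrm{KL}(\mu_z\|\mu^0_z)+\mathrm{KL}(\mu^0_z\|\mu_z)=(\mathbb E_{\mu_z}-\mathbb E_{\mu^0_z})\langle u,\beta_a-\beta_a^0\rangle\le2\eta\,\mathrm{TV}.$$
Hence $\mathrm{TV}\le\eta/2$. Equation (1) now gives $|f_a-f_a^0|\le2\eta+2\,\mathrm{TV}/p\le2\eta/p=T^{-2}$. ∎

### B.2 Proof of Theorem 1

Run Exp4 over the greedy policies of $\mathcal M_0$. One of them loses at most $2T^{-2}$ per round, so (F3) gives regret $CK\sqrt{hT\iota}$. If $d<Kh$, ignore the log and apply Proposition 3 with $s=dK$ and $\epsilon=0$. ∎

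## Appendix C: Lower Bounds

All rewards in this appendix take values in $\{-1,1\}$. Their laws are thus determined by their means.

### C.1 A Testing Lemma

Consider a random instance in which $P_x$ and the law of the log are fixed. Suppose $\mathcal X$ is split into $n$ equally likely *cells*. Cell $i$ has a *planted arm* $a_i^*$ that beats every other arm by at least $\Delta/4$ throughout the cell. Given the other planted arms $a^*_{-i}$, suppose $a_i^*$ is uniform on a set of at least $K/4$ arms. Let $N_i(a)$ count the plays of $a$ in cell $i$.

A *reference environment* gives the learner the same initial information and context distribution, but may change the laws of rewards and query answers. It need not be a valid instance.

**Lemma 1.** Let $K\ge128$, $T\ge nK$ and $\Delta\le\frac1{12}\sqrt{nK/T}$. Suppose each cell $i$ has a reference environment, depending only on $a^*_{-i}$, with the following property. For every realization of the instance, and every learner making at most $Q$ queries, at most $8Q/n$ of them in cell $i$, the reference and true transcript laws satisfy
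$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\tfrac13\Delta^2\,\mathbb E_0N_i(a_i^*)+\tfrac1{50}.\tag{3}$$
Then every learner making at most $Q$ queries has average regret at least $\Delta T/32$.

*Proof.* Fix $i$. Modify the learner so that, when it is about to exceed $8Q/n$ queries in cell $i$, it stops querying and plays arm 1 thereafter. All probabilities below are averaged over the instance.

Given $a^*_{-i}$, the reference transcript is independent of $a_i^*$. So the modified learner has $\mathbb E_0N_i(a_i^*)\le4T/(nK)$ on average. Markov's inequality gives
$$\mathbb P_0\big(N_i(a_i^*)>T/(4n)\big)\le16/K\le1/8.$$
The average of (3) is at most $1/108+1/50<1/32$. By Pinsker's and Jensen's inequalities, the same event has true probability at most $1/4$.

In any run, the original learner exceeds $8Q/n$ queries in at most $n/8$ cells. For uniform $i$, the two learners therefore differ with probability at most $1/8$. By Chernoff's bound, cell $i$ occurs fewer than $T/(2n)$ times with probability at most $e^{-T/(8n)}\le1/8$.

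So, with probability at least $1/2$, the original learner plays a wrong arm in cell $i$ at least $T/(4n)$ times. Its regret is at least $n\cdot\frac12\cdot\frac T{4n}\cdot\frac\Delta4$. ∎

### C.2 Proof of Theorem 2

It suffices to prove the two terms separately.

**The first term.** Let $\pi$ be uniform. Let $z$ be a uniform basis vector, and let $u$ be independently uniform on $\{\pm\mathbf e_j\}_{j\le h}$. Set $\theta_a=0$ and $\gamma_{a,j}=\Delta\mathbb 1\{a=a_j^*\}$, where the $a_j^*$ are independent and uniform and $\Delta=\frac14\sqrt{hK/T}$. Logged rewards are fair signs, so neither the log nor the queries carry information.

Compare with the environment in which coordinate $j$ of every $\gamma_a$ is zero. By (F1), the average divergence is at most $\frac43\Delta^2T/(hK)=1/12$. The average total variation is then below $1/4$. When $u_t=\mathbf e_j$, the learner thus plays $a_j^*$ with probability at most $1/K+1/4\le3/4$. Its regret is at least $\Delta T/8=\sqrt{hKT}/32$.

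If $K<128$, the second term is at most $12\sqrt{hKT}$ and we are done. Assume now that $K\ge128$.

**Arms and cells.** Let $m=\lfloor K/2\rfloor$. Arms $a\le m$ are *candidates* and have $p_a=p$. The others are *fillers* and have $p_a=(1-mp)/(K-m)\ge p$. The fillers have total mass at least $1/2$. Put
$$J=\Big\lfloor\frac{h-1}2\Big\rfloor,\qquad n=\min\{L,J\lfloor m/2\rfloor\},\qquad \Delta=\min\Big\{\frac1{12}\sqrt{\frac{nK}T},\ \frac n{3200\,pQ}\Big\}.$$
Since $J\ge h/4$ and $\lfloor m/2\rfloor\ge K/5$, we have $n\ge D/20$. Also $T^{-2}\le\Delta\le1/12$.

Index the cells by $n$ distinct pairs $i=(j,l)\in[J]\times[\lfloor m/2\rfloor]$. Divide the visible coordinates as evenly as possible among the cells. In cell $i$, the vector $z$ is a uniformly chosen basis vector belonging to that cell.

**Hidden weights.** Write $u=(u_0,u^{(1)},\dots,u^{(J)})$ with $u^{(j)}\in\mathbb R^2$, padding with zero if needed. Let $v_l=(\cos\frac{2\pi l}m,\sin\frac{2\pi l}m)$. In cell $i=(j,l)$, the hidden vector is either $0$ or the *probe* $\bar u_i$. The probe has $u_0=1$, $u^{(j)}=v_l$ and all other blocks zero.

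Draw independent uniform permutations $\sigma_1,\dots,\sigma_J$ of $[m]$, and let $\Lambda=m^2\ln T$. Fillers have $\beta_a=0$. Candidates have
$$\beta_a=\big(\ln\Delta-\Lambda,\ \Lambda v_{\sigma_1(a)},\dots,\Lambda v_{\sigma_J(a)}\big).$$
Define $\kappa_{ai}=e^{\langle\bar u_i,\beta_a\rangle}$, $\rho_{ai}=\kappa_{ai}/(1+\kappa_{ai})$ and $a_i^*=\sigma_j^{-1}(l)$. For $l\neq l'$ we have $1-\langle v_l,v_{l'}\rangle\ge8/m^2$. Hence $\kappa_{ai}=\Delta$ for the planted arm, $\kappa_{ai}\le\Delta T^{-8}$ for other candidates, and $\kappa_{ai}=1$ for fillers.

Given $a^*_{-i}$, the arm $a_i^*$ is uniform on at least $m/2+1\ge K/4$ candidates.

**Contexts and behavior policy.** We specify their joint law. Draw a uniform cell $i$, and independently draw arm $a$ with probability $p_a$. Set $u=\bar u_i$ with probability $\rho_{ai}$, and $u=0$ otherwise.

Given the cell, the probe has probability $\bar\rho_i=\sum_ap_a\rho_{ai}\in[1/4,1/2]$. The permutations only reorder the terms of this sum, so $P_x$ does not depend on them. By Bayes' rule,
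$$\pi_a(z,0)\propto p_a(1-\rho_{ai}),\qquad \pi_a(z,\bar u_i)\propto p_a\rho_{ai}=p_a(1-\rho_{ai})e^{\langle\bar u_i,\beta_a\rangle}.\tag{4}$$
This is a softmax policy, with $\alpha_a$ equal to $\ln(p_a(1-\rho_{ai}))$ on the coordinates of cell $i$. We have $|\langle z,\alpha_a\rangle|\le\ln(2/p)\le S$ and $|\langle u,\beta_a\rangle|\le2\ln T+2\Lambda\le S$.

**Rewards.** In cell $i$, set
$$f_a(x)=\tfrac12\big(\rho_{ai}\mathbb 1\{a\le m\}-u_0\big).\tag{5}$$
This is linear in $x$ and lies in $[-1/2,1/2]$, and Assumption 1 holds. The planted arm leads by at least $\frac12(\frac{\Delta}{1+\Delta}-\Delta T^{-8})\ge\Delta/4$.

In the log, $\mathbb E[u_0\mid z,a]=\rho_{ai}$. The logged mean reward is therefore $0$ for every candidate and $-1/4$ for every filler. So the entire law of the log is the same for all permutations.

**Reference environment.** Fix cell $i$. In every cell, replace $\rho$ by zero for the candidates that are not planted. In cell $i$, do so for the planted arm too. Define answers and rewards from the new values $\rho^0$: answers have weights $p_a(1-\rho^0_a)$ at $u=0$ and $p_a\rho_a^0$ at the probe, and rewards follow (5). This environment depends only on $a^*_{-i}$.

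Consider any cell, drop its index, and let $Z$ be the set of arms that were zeroed there. Put $\zeta=p\sum_{a\in Z}\kappa_a$. We bound the divergence from reference to truth for each kind of observation.

- *A query at the probe.* On the reference support, the likelihood ratio is $\bar\rho/\bar\rho^0\le1+4\zeta$, because $\bar\rho^0\ge1/4$. The divergence is at most $4\zeta$.
- *A query at $u=0$.* The ratio is at most $1$ outside $Z$ and at most $1+\kappa_a$ on $Z$. Each arm in $Z$ has reference probability at most $2p$. The divergence is at most $2\zeta$.
- *A reward.* By (F1), the divergence is at most $\kappa_a^2/3$ for $a\in Z$. It is zero for other arms.

We have $4\zeta\le4p\Delta+T^{-8}$ in cell $i$, and $4\zeta\le T^{-8}$ elsewhere. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\tfrac13\Delta^2\,\mathbb E_0N_i(a_i^*)+4p\Delta\cdot\frac{8Q}n+2T^{-7}.$$
Each of the last two terms is at most $1/100$, so (3) holds. Lemma 1 gives regret at least $\Delta T/32$, which is the second term. ∎

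### C.3 Proof of Theorem 3

Let $\Delta=\frac1{12}\sqrt{nK/T}$ and $\tau=\Delta^{1/k}$. Then $b\tau=(K\Delta)^{1/k}\le\delta/k\le1$, so $\tau\le1/2$.

Use one hidden coordinate $u_0$ and $\lfloor(h-1)/(kb)\rfloor$ blocks of $kb$ coordinates. Each block $j$ has an independent uniform bijection $\sigma_j:[K]\to[b]^k$. Choose $n$ distinct cells $i=(j,l)$ with $l\in[b]^k$, at most $K/2$ per block. Encode the cells in $z$ as above, and let $a_i^*=\sigma_j^{-1}(l)$. Given $a^*_{-i}$, this arm is uniform on at least $K/2$ arms.

Let $\chi(y,y')=b\mathbb 1\{y=y'\}-1$. In cell $(j,l)$, draw $y\in[b]^k$ uniformly. Write the one-hot encodings of its $k$ entries in block $j$, and leave the other blocks zero. Then draw $u_0\in\{-1,1\}$ with mean
$$-\frac\Delta K\prod_{q=1}^k\Big(1+\frac{\chi(y_q,l_q)}\tau\Big).$$
Each factor has magnitude at most $b/\tau$, so this mean lies in $[-1,1]$. The resulting $P_x$ does not involve the bijections.

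Set $\alpha_a=0$. Let $\beta_a$ vanish on $u_0$, and let its block $j$ be $\upsilon$ times the encoding of $\sigma_j(a)$, where $\upsilon=\ln(1+\frac{b\tau}{1-\tau})\le2\delta/k$. On $\mathcal X$, the logits lie in $[0,2\delta]$ and
$$\pi_a(x)=\frac1K\prod_q\big(1+\tau\chi(y_q,\sigma_j(a)_q)\big).$$
For uniform $Y\in[b]$, we have $\mathbb E\chi(Y,v)=0$ and $\mathbb E[\chi(Y,v)\chi(Y,v')]=\chi(v,v')$. Hence $p_a(z)=1/K$, and in the log
$$\mathbb E[u_0\mid z,a]=-\frac\Delta K\prod_q\big(1+\chi(\sigma_j(a)_q,l_q)\big)=-\Delta\mathbb 1\{a=a_i^*\}.$$
Take $f_a(x)=\frac14(\Delta\mathbb 1\{a=a_i^*\}+u_0)$. Every logged reward is then a fair sign, and the gap is $\Delta/4$.

The reference for cell $i$ removes the planted advantage in that cell and answers all queries uniformly. A play of $a_i^*$ in cell $i$ contributes divergence at most $\Delta^2/3$. If $\|u\|_1\le2k$, the logits span an interval of length at most $2k\upsilon\le4\delta$. By Hoeffding's lemma, each query contributes at most $(4\delta)^2/8=2\delta^2$. Thus (3) holds, and Lemma 1 completes the proof. ∎

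## Appendix D: Proof of Proposition 2

Fix $z$ and $a$. Split the expectation in (1) as
$$\mathbb E[\hat\pi_a\langle u,\gamma_a\rangle\mid z]+\mathbb E[(\pi_a-\hat\pi_a)\langle u,\tilde\gamma_a\rangle\mid z]+\mathbb E[(\pi_a-\hat\pi_a)\langle u,\gamma_a-\tilde\gamma_a\rangle\mid z].\tag{6}$$
The first term is linear in $\gamma_a$, with known coefficients.

**The second term.** It equals $(\mathbb E_{\mu_z}-\mathbb E_{\hat\mu_z})F$, where $F(u,a')=\mathbb 1\{a'=a\}\langle u,\tilde\gamma_a\rangle$. Let $R$ be the residual of $F$ after orthogonal projection onto the additive functions in $L^2(\hat\mu_z)$. The learner can compute $R$.

We claim that $|R|\le2$. Write an additive function as $\lambda(u)-c_{a'}$ with $c_a=0$. The squared residual is $(\langle u,\tilde\gamma_a\rangle-\lambda(u))^2$ when $a'=a$, and $(\lambda(u)-c_{a'})^2$ otherwise. Clipping every $\lambda(u)$ and $c_{a'}$ to $[-1,1]$ increases none of these terms. So some minimizer has all its values in $[-1,1]$, which proves the claim.

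Let $\ell=\ln(\mu_z/\hat\mu_z)$, so that $|\ell|\le8S$. Since the two laws share their marginals,
$$(\mathbb E_{\mu_z}-\mathbb E_{\hat\mu_z})F=\mathbb E_{\hat\mu_z}[R(e^\ell-1)]=\mathbb E_{\hat\mu_z}[R\ell]+\mathbb E_{\hat\mu_z}[R(e^\ell-1-\ell)].$$
By (2) and orthogonality,
$$\mathbb E_{\hat\mu_z}[R\ell]=\mathbb E_{\hat\mu_z}\big[R(u,a')\langle u,\beta_{a'}-\hat\beta_{a'}\rangle\big].$$
This is linear in $\beta-\hat\beta$ with known coefficients, and it does not involve $\alpha$. By (F4), the remainder has magnitude at most
$$22S\;\mathbb E\Big[\sum_{a'}\big(\sqrt{\pi_{a'}}-\sqrt{\hat\pi_{a'}}\big)^2\,\Big|\,z\Big].$$
This bound is the same for every $a$, and its mean is $22SH^2$.

**The third term.** Consistency gives $\mathbb E[\pi_a-\hat\pi_a\mid z]=0$. So the term equals $\mathbb E[(\pi_a-\hat\pi_a)(f_a-\tilde f_a)\mid z]$. We have $|f_a-\tilde f_a|\le2$ and
$$|\pi_a-\hat\pi_a|\le\big(\sqrt{\pi_a}-\sqrt{\hat\pi_a}\big)^2+2\sqrt{\hat\pi_a}\,\big|\sqrt{\pi_a}-\sqrt{\hat\pi_a}\big|.$$
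By Cauchy–Schwarz, the term's magnitude, summed over $a$ and averaged over $z$, is at most $2H^2+2HG$.

Substitute (6) into (1) and take $\vartheta=(1,\gamma,\beta-\hat\beta)$. The known coefficients define $\psi$. The error bound follows from $p_a(z)\ge p$ and $S\ge1$. ∎

## Appendix E: Proof of Proposition 3

**Lemma 2 (Design).** Let $A(x)\subseteq[K]$ be nonempty sets, and work in the span of $\{\psi(x,a):x\in\mathcal X,\ a\in A(x)\}$. There are a positive definite matrix $B$ and a policy $\nu(\cdot\mid x)$ supported on $A(x)$ such that, with
$$V(x)=\max_{a\in A(x)}\|B\psi(x,a)\|_2,\qquad \omega(x)=\min\{1,\sqrt s/V(x)\},$$
we have $\mathbb E_\nu[\omega\psi\psi^\top]=B^{-2}$ and $\mathbb EV\le2\sqrt s$.

*Proof.* If the span is trivial, take $V=0$ and any $\nu$. Otherwise let $\varphi(y)=\int_0^y\min\{t,\sqrt s\}\,dt$. Over positive definite $B$, minimize the convex function
$$\mathbb E\max_{a\in A(x)}\varphi(\|B\psi(x,a)\|_2)-\ln\det B.$$
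The features span the space, so the first term grows at least linearly in $\|B\|$ at infinity. The second diverges at the boundary. Hence a minimizer exists.

The subgradient condition gives distributions $\nu(\cdot\mid x)$ on the maximizing arms such that $\Sigma=\mathbb E_\nu[\omega\psi\psi^\top]$ satisfies $\frac12(B\Sigma+\Sigma B)=B^{-1}$. In an eigenbasis of $B$, this forces $\Sigma=B^{-2}$. Taking the trace of $B\Sigma B$ gives $\mathbb E[\omega V^2]\le s$. Finally, $V\le\sqrt s+\omega V^2/\sqrt s$ pointwise. ∎

**The algorithm.** Start with $A(x)=[K]$, and use phases of lengths $n=1,2,4,\dots$. In each phase, play the policy $\nu$ of Lemma 2. At the end of the phase, with $\lambda=\ln(KT^2)$ and sums over that phase, define
$$\hat f_a(x)=\frac1n\sum_t\omega(x_t)\,\langle B\psi(x,a),B\psi(x_t,a_t)\rangle\,r_t\qquad(a\in A(x)),$$
$$W(x)=V(x)\Big(\sqrt{2\lambda/n}+2\sqrt s\,\lambda/n+\sqrt s\,\epsilon\Big).$$
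Retain in $A(x)$ the arms whose estimate is within $2W(x)$ of the largest.

**Analysis.** Write $\bar f_a(x)=\langle\psi(x,a),\vartheta\rangle$. Condition on earlier phases, and fix $x$ and $a\in A(x)$. The summands are i.i.d. and bounded by $\sqrt sV(x)$. Their second moment is at most $V(x)^2$, by Lemma 2 and $\omega\le1$.

If $r_t$ were replaced by $\bar f_{a_t}(x_t)$, their mean would be exactly $\bar f_a(x)$. Their actual mean is therefore within $\sqrt sV(x)\epsilon$ of it. By (F2), $|\hat f_a(x)-\bar f_a(x)|\le W(x)$ with probability at least $1-2e^{-\lambda}$.

For each fixed $x$, this holds for all active arms and all phases with probability at least $1-2/T$. On that event, a maximizer of $\bar f(x)$ is never removed, and every retained arm is within $4W(x)$ of it under $\bar f$.

A new context is independent of earlier phases. So each round of the phase following one of length $n$ has expected regret at most
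$$\min\{2,\ 4\,\mathbb EW+2\epsilon+4/T\}\le C\big(\sqrt{s\lambda/n}+s\epsilon\big).$$
Here we used $\mathbb EV\le2\sqrt s$ and $\min\{1,y\}\le\sqrt y$. Summing over phases proves the proposition. ∎

## Appendix F: Proof of Theorem 4

Let $(\pi^0,f^0)\in\mathcal M_0$ approximate the truth as in Proposition 1. Write $H(\cdot,\cdot)$ for the Hellinger metric used in Proposition 2.

**Step 1.** By (F3) and $Q\le T/K$, this step costs at most $C\sqrt{hKT\iota}$. Suppose first that the answers come from $\pi^0$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $\pi'$ has likelihood at least that of $\pi^0$ with probability at most $(1-H^2(\pi',\pi^0)/2)^Q$. A union bound gives
$$H^2(\hat\pi,\pi^0)\le2\ln(T|\mathcal M_0|)/Q$$
with probability at least $1-1/T$.

Replacing $\pi^0$ by $\pi$ changes the law of the query sample by at most $Q/T^2\le1/T$ in total variation. Also, $H^2(\pi,\pi^0)\le2T^{-2}$. Thus $H^2\le CKh\iota/Q$ with probability at least $1-2/T$.

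**Step 2.** This step costs at most $2n_0$. Condition on $\hat\pi$. For a reward function $f'$ in $\mathcal M_0$, let $Y=(f'_a(x)-r)^2-(f_a(x)-r)^2$ under this policy. Then
$$|Y|\le4,\qquad \mathbb EY=\mathbb E\sum_a\hat\pi_a(f'_a-f_a)^2,\qquad \mathbb EY^2\le16\,\mathbb EY.$$
By (F2) and a union bound, with probability at least $1-1/T$ every such empirical mean is within $\frac12\mathbb EY+CKh\iota/n_0$ of $\mathbb EY$. Comparing $\tilde f$ with $f^0$ gives $G^2\le CKh\iota/n_0$.

**Step 3.** The failure events contribute at most $6$ to the expected regret. Outside them, Proposition 2 shows that the algorithm's $\epsilon$ is a valid error bound. Proposition 3, with $s=2Kh+1$, bounds the remaining regret by
$$C\iota\Big(\sqrt{hKT}+\frac{S(Kh)^2T}{pQ}+\frac{(Kh)^2T}{p\sqrt{Qn_0}}\Big).$$
By the AM–GM inequality and $n_0^2\ge KhT$, the last summand is at most $n_0+(Kh)^3T/(p^2Q)$. Adding the three steps proves the theorem. ∎

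## Appendix G: Useful Results

**(F1)** Pinsker's inequality states that $\mathrm{KL}\ge2\,\mathrm{TV}^2$. For sign variables with means $m_0$ and $m_1$, where $|m_1|\le1/2$, the divergence from the first to the second satisfies $\mathrm{KL}\le\chi^2\le\frac43(m_0-m_1)^2$.

**(F2)** (Bernstein.) Let $\bar Y$ be the mean of $n$ i.i.d. variables with $|Y|\le M$ and $\mathbb EY^2\le v$. With probability at least $1-2e^{-\lambda}$, we have $|\bar Y-\mathbb EY|\le\sqrt{2v\lambda/n}+2M\lambda/n$.

**(F3)** (Auer et al., 2002; Lattimore and Szepesvári, 2020, Theorem 18.1.) Over $n$ rounds with $K$ arms and rewards in $[-1,1]$, Exp4 has expected regret at most $2\sqrt{2nK\ln M}$ against the best of $M$ policies.

**(F4)** For real $\ell$, we have $0\le e^\ell-1-\ell\le(3+|\ell|)(e^{\ell/2}-1)^2$.

*Proof.* With $y=e^{\ell/2}$, the middle expression is $(y-1)^2+2(y-1-\ln y)$. For $y\ge1$, use $y-1-\ln y\le(y-1)^2/2$. For $y=1-t<1$, use
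$$y-1-\ln y=\sum_{j\ge2}\frac{t^j}{j}\le t^2\Big(1+\sum_{j\ge1}\frac{t^j}{j}\Big)=t^2\big(1+|\ell|/2\big).\qquad∎$$
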